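# Robustness Limits of Positive Energy Direct Coupling Observers for a Detuned Oscillatory Quantum Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed linear quantum observers with positive definite Hamiltonian for Petersen's two mode oscillatory plant, when each plant frequency is known only to within a tolerance $\Delta$. Every nonzero coupling which leaves the nominal output undisturbed causes exponential instability for some such plant. For observers coupled through the plant output and subject to a bound on output variance, we minimize the worst case growth rate over all observer orders, in a joint limit of small averaging time, tracking error and tolerance. The optimum depends on one dimensionless parameter $\lambda$. For $\lambda<1/8$ it is asymptotic to $\Delta$ and is attained with two modes, whereas for $\lambda>1/8$ it has a positive limit. This limit is found in closed form for $\lambda\ge 5-3\sqrt2$, and one mode attains it for $\lambda\ge8$.

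## I. Introduction

A coherent quantum observer estimates variables of a quantum plant by means of a second quantum system, with no intervening measurement; e.g., see [1]–[5]. The connection may be made through travelling fields [1], or directly through an interaction Hamiltonian [2]–[5]. In the direct case the combined system is closed, and performance is assessed by time averages. The papers [2], [3] estimate constant plant variables. The paper [4] gives back-action bounds and optimality conditions for a discounted mean square cost.

Our starting point is Petersen's observer for an oscillatory plant [5]. That plant consists of a positive energy oscillator and a negative energy oscillator with a common frequency $\omega_p$. Its output therefore belongs to a quantum-mechanics-free subsystem in the sense of [6]. The observer does not disturb this output, and its moving average tracks the output to any accuracy if the averaging time is short and the gain is high.

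This construction relies on the two frequencies being exactly equal. However, coincident frequencies with opposite energy signs are a classical source of instability [7]. Kohler et al. [8] observed an instability of two such oscillators coupled through a cavity. Shomroni et al. [9] showed that small tuning errors destabilize two-tone back-action evading measurements. Both papers analyze a given single-cavity detector. We ask whether a better observer, possibly with many modes, can avoid the instability, and if not, how small it can make the growth rate.

We first show that no observer with positive definite Hamiltonian and a nonzero, nominally non-disturbing coupling avoids it. We then optimize over all positive definite observers which are coupled through the plant output, as in [5]. Let $T$ be the averaging time, $\sigma^2$ a bound on the ground state variance of the observer output, and $\Delta$ the frequency tolerance. When $T$, $T\sigma^2$ and the permitted tracking error tend to zero, with that error at least $\omega_pT/2$, the optimal growth rate is governed by the limiting value of

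$$\lambda=\frac{2\pi\Delta}{\omega_p^2\,T\sigma^2}.$$

For $0<\lambda<1/8$, the single mode design has a growth rate of order $\omega_p$. One additional mode reduces this to $(1+o(1))\Delta$, and no number of modes improves the constant. For $\lambda>1/8$, the growth rate of every observer stays bounded away from zero. We compute the optimal limit for $\lambda\ge5-3\sqrt2\approx0.757$. Between $1/8$ and this value we obtain a variational characterization, but no closed form.

The additional mode creates an antiresonance, an idea familiar from vibration absorbers [10]. The main lower bounds follow a distinguished characteristic root as the detuning varies. Paths of such roots were studied by de Snoo, Winkler and Wojtylak [11]. Here the root is obtained as a Denjoy–Wolff point.

## II. Quantum Systems

We use the conventions of [5]. A closed linear quantum system has a vector of observables $x$ with $[x,x^T]=2i\Theta$, where

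$$\Theta=\operatorname{diag}(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, gives the dynamics $\dot x=2\Theta Rx$. We choose the unit of time so that $\omega_p=1$.

**Quantum Plant**

The plant has variables $x_p=(q_1,p_1,q_2,p_2)^T$, output $z_p=C_px_p=q_1$, and Hamiltonian matrix

$$R_p=\frac12\begin{bmatrix}\delta I&-\omega J\\ \omega J&\delta I\end{bmatrix},\qquad \omega=\frac{\omega_1+\omega_2}{2},\quad \delta=\frac{\omega_1-\omega_2}{2}.\tag{1}$$

Its positive and negative energy normal modes have frequencies $\omega_1$ and $\omega_2$. We assume only that

$$|\omega_1-1|\le\Delta,\qquad|\omega_2-1|\le\Delta,\tag{2}$$

where $0<\Delta<1$. The *nominal plant* $\omega_1=\omega_2=1$ is the plant of [5]. Any nonzero output allowed there reduces to $q_1$ by scaling and a common phase rotation.

**Quantum Observer**

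The observer has any finite number of modes, variables $x_o$, Hamiltonian matrix $R_o>0$ and scalar output $z_o=C_ox_o$. With coupling Hamiltonian $x_p^TR_cx_o$, the augmented system is

$$\dot x_a=A_ax_a,\qquad x_a=\begin{bmatrix}x_p\\x_o\end{bmatrix},\qquad A_a=2\Theta\begin{bmatrix}R_p&R_c\\R_c^T&R_o\end{bmatrix}.$$

The *worst case growth rate* $\gamma$ is the largest real part of an eigenvalue of $A_a$, maximized over (2). Equivalently, $A_a-cI$ is Hurwitz for all these plants exactly when $c>\gamma$.

The observer is *output coupled* if $R_c=C_p^T\beta^T$ for some vector $\beta$. By Williamson's theorem, we may choose canonical observer coordinates in which $R_o=\frac12\operatorname{diag}(\Omega_kI)$ with $\Omega_k>0$. Let $\beta_k,c_k\in\mathbb R^2$ be the corresponding blocks of $\beta$ and $C_o^T$. The variance of $z_o$ in the observer ground state is then $\sum_k|c_k|^2$.

For the nominal plant, define a real row vector $L(t)$ by

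$$\frac1T\int_{t-T}^tz_o(\tau)\,d\tau-z_p(t)=L(t)x_a(0).$$

An output coupled observer is *admissible* if

$$\sup_{t\ge T}|L(t)|\le\epsilon,\qquad \sum_k|c_k|^2\le\sigma^2.\tag{3}$$

The first condition is the form of tracking achieved in [5]. The second prevents the coupling from being made arbitrarily weak at the price of unlimited output noise. We write $\gamma^*=\gamma^*(T,\epsilon,\sigma,\Delta)$ for the infimum of $\gamma$ over admissible observers of all orders.

## III. Instability of the Augmented System

We begin with any $R_c\ne0$ which leaves the nominal output $z_p(t)$ unchanged. The nominal equations $\dot q_1=q_2$ and $\dot q_2=-q_1$ must then survive the coupling. Hence the coupling Hamiltonian is $q^TBx_o$, where $q=(q_1,q_2)^T$ and $B\neq0$. With $p=(p_1,p_2)^T$, the augmented equations for the plant (1) are

$$\dot q=\omega Jq+\delta p,\qquad \dot p=\omega Jp-\delta q-2Bx_o,\qquad \dot x_o=2\Theta(R_ox_o+B^Tq).$$

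If $\delta=0$, this system is block triangular and has imaginary spectrum. If $\delta\ne0$, we can eliminate $p$ and $x_o$. A number $s$ with $\operatorname{Re}s>0$ is then an eigenvalue exactly when

$$\det\big[(sI-\omega J)^2+\delta^2I-\delta G(s)\big]=0,\qquad G(s)=4B(2R_o+s\Theta)^{-1}B^T.\tag{4}$$

Let $e_\pm=(1,\pm i)^T/\sqrt2$, so that $Je_\pm=\pm ie_\pm$. The rational function $f(\nu)=e_+^\dagger G(i\nu)e_+$ is real for real $\nu$, and $f(0)=\operatorname{tr}(BR_o^{-1}B^T)>0$. We can therefore fix $\omega$ with $|\omega-1|<\Delta/2$ such that $G$ is analytic at $i\omega$ and $f(\omega)\ne0$.

Put $\delta=h^2/f(\omega)$ and $s=i\omega+h\zeta$, where $h\downarrow0$. In the basis $e_+,e_-$, the matrix in (4) is

$$\begin{bmatrix}h^2(\zeta^2-1)+O(h^3)&O(h^2)\\O(h^2)&-4\omega^2+O(h)\end{bmatrix},$$

uniformly for bounded $\zeta$. Its determinant divided by $h^2$ tends to $-4\omega^2(\zeta^2-1)$. By Hurwitz's theorem, there is an eigenvalue $s=i\omega+h+o(h)$. The associated vector $q$ approaches the direction $e_+$, so this growing solution appears in $z_p$. We have proved the following result.

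**Theorem 1.** *Suppose that $R_o>0$ and that $R_c\ne0$ leaves the nominal plant output unchanged. Then $\gamma>0$ for every $\Delta\in(0,1)$. For some plant satisfying (2), the output $z_p(t)$ itself has exponentially growing coefficients.*

From now on the observer is output coupled, so that $B=[\beta\ \ 0]^T$. With $w=-s^2$, the determinant in (4) becomes

$$E(w)=(w-\omega_1^2)(w-\omega_2^2)+(\omega_1-\omega_2)(w+\omega_1\omega_2)\chi(w),\tag{5}$$

where

$$\chi(w)=\sum_k\frac{2\Omega_k|\beta_k|^2}{\Omega_k^2-w}=\sum_km_k\frac{1+\Omega_k^2}{\Omega_k^2-w},\qquad m_k=\frac{2\Omega_k|\beta_k|^2}{1+\Omega_k^2}.$$

Let $D=\mathbb C\setminus[0,\infty)$ and

$$r(w)=\operatorname{Re}\sqrt{-w}=\sqrt{(|w|-\operatorname{Re}w)/2}.$$

Then $\gamma$ is the supremum of $r(w)$ over the zeros of $E$ in $D$ and the plants (2). An empty supremum is taken to be zero.

## IV. Constructing Asymptotically Optimal Observers

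We consider an arbitrary sequence of specifications for which

$$\frac T2\le\epsilon\to0,\qquad T\sigma^2\to0,\qquad\frac{2\pi\Delta}{T\sigma^2}\to\lambda\in[0,\infty).\tag{6}$$

In particular, $T\to0$ and $\Delta\to0$. The sequence index is suppressed, and the observer order may vary along the sequence.

**The Coupling Required for Tracking**

We first construct a *tracking mode*. For $T<2\pi$, let

$$\Omega_1=\Omega=\frac{2\pi}T,\qquad c_1=\begin{bmatrix}\sigma\\0\end{bmatrix},\qquad\beta_1=-\frac{\Omega^2-1}{2\sigma\Omega}\begin{bmatrix}1\\0\end{bmatrix}.\tag{7}$$

Then $\ddot z_o+\Omega^2z_o=(\Omega^2-1)z_p$. For the nominal plant, $z_o-z_p$ is thus a sinusoid of period $T$, whose moving average vanishes. The only error comes from averaging $z_p$, which gives $|L(t)|\le T/2$. So this observer is admissible, and it remains admissible when further modes with $c_k=0$ are added.

The tracking mode contributes to $\chi$ the term

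$$\mu\frac{\Omega^2-1}{\Omega^2-w},\qquad\text{where}\quad\mu=\frac{\Omega^2-1}{2\sigma^2\Omega},\quad 2\Delta\mu\to\lambda.\tag{8}$$

When $\sigma^2=1/\Omega$, it is the observer of [5] with gain $\mu$.

We now show that every admissible observer needs asymptotically this much coupling at high frequencies. Fix $b\in(0,2\pi)$ and let $T<b$. Consider the complex solution of the nominal equations with $q(0)=(1,i)^T$, $p(0)=0$ and $x_o(0)=0$. It satisfies $z_p(t)=e^{it}$ and

$$z_o(t)=\sum_k\int_0^t\big(h_ke^{i\Omega_k(t-\tau)}+\bar h_ke^{-i\Omega_k(t-\tau)}\big)e^{i\tau}d\tau,\qquad|h_k|=|c_k||\beta_k|.$$

Any terms $te^{it}$ must cancel, since the tracking error is bounded. Hence $z_o(t)=\sum_\nu a_\nu e^{i\nu t}$ is a finite sum with $\sum_\nu a_\nu=0$. The tracking error is

$$e(t)=\sum_\nu a_\nu\psi(\nu T)e^{i\nu t}-e^{it},\qquad\psi(x)=\frac{1-e^{-ix}}{ix}.$$

By (3) and almost periodicity, $|e(t)|\le\epsilon$ for all real $t$.

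Choose a smooth $\varphi:\mathbb R\to[0,1]$ which equals one on $[-b,b]$ and has compact support in $(-2\pi,2\pi)$. Since $\psi$ has no zero on that support, $\varphi(x)/\psi(x)=\int k_b(\tau)e^{ix\tau}d\tau$ for an integrable $k_b$. Let $K_b=\int|k_b|$. Integrating $e(T\tau)$ against $k_b$ gives

$$\Big|\sum_\nu a_\nu\varphi(\nu T)-\frac1{\psi(T)}\Big|\le K_b\epsilon.$$

Using $|\psi|\le1$, $\sum a_\nu=0$ and the Cauchy–Schwarz inequality, we obtain

$$1-K_b\epsilon\le\sum_{|\nu|>b/T}|a_\nu|\le\sum_{\Omega_k>b/T}\frac{2\Omega_k|c_k||\beta_k|}{\Omega_k^2-1}\le\sigma\Bigg(\frac{2T}{b(1-T^2/b^2)^3}\sum_{\Omega_k>b/T}m_k\Bigg)^{1/2}.$$

This proves the first lemma.

**Lemma 1.** *Under (6), for each fixed $b\in(0,2\pi)$ and uniformly over admissible observers,*

$$\sum_{\Omega_k>b/T}m_k\ge(1-o(1))\frac b{2T\sigma^2}.$$

**Reduction to an Extremal Problem**

Let $\mathcal S$ be the class of Stieltjes functions

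$$F(w)=\int_{[0,\infty]}\frac{1+\xi}{\xi-w}\,dM(\xi)=F_\infty+\int_{[0,\infty)}\frac{d\rho(\xi)}{\xi-w}.$$

Here $M$ is a finite positive measure on the compact interval $[0,\infty]$, $F_\infty=M(\{\infty\})$, and $d\rho=(1+\xi)dM$. The total mass of $M$ is $F(-1)$. Weak convergence of the measures implies locally uniform convergence of the functions in $D$.

Let $\gamma_0(F)$ be the supremum of $r(w)$ over all solutions $w\in D$, $\theta\in[-1,1]$ of

$$(w-1)^2+\theta(w+1)F(w)=0,\tag{9}$$

and define

$$\Gamma(\lambda)=\inf\{\gamma_0(F):F\in\mathcal S,\ F_\infty\ge\lambda\}.\tag{10}$$

We claim that

$$2\Delta\chi\to F\in\mathcal S\ \text{ locally uniformly in }D\quad\Longrightarrow\quad\gamma\to\gamma_0(F).\tag{11}$$

Given a solution of (9), take $\omega_{1,2}=1\pm\theta\Delta$. Then $E$ converges to the left side of (9), which is nonzero at $w=-1$. Hurwitz's theorem gives $\liminf\gamma\ge\gamma_0(F)$.

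For the reverse inequality, write $\xi-w=(s+i\sqrt\xi)(s-i\sqrt\xi)$. This shows that $|\xi-w|\ge|w|^{1/2}r(w)$, so every $H\in\mathcal S$ satisfies

$$|H(w)|\le H(-1)\Big(1+\frac{1+|w|}{|w|^{1/2}r(w)}\Big).$$

Consequently, for each $\eta>0$, the zeros of (5) or (9) with $r(w)\ge\eta$ lie in a fixed compact subset of $D$. In particular, $\gamma_0(F)<\infty$. Along a subsequence, such zeros of (5) and the numbers $(\omega_1-\omega_2)/(2\Delta)$ converge to a solution of (9). This proves (11).

Now let $F_\infty\ge\lambda$. The measure of $F-\lambda$ is a weak limit of finite sums of atoms in $(0,\infty)$. An atom of mass $a$ at $\xi$ is realized by a mode with $\Omega_k^2=\xi$, $m_k=a/(2\Delta)$ and $c_k=0$. Adding these modes to (7) gives admissible observers with $2\Delta\chi\to F$. Hence $\limsup\gamma^*\le\Gamma(\lambda)$.

Conversely, choose admissible observers along a subsequence so that $\gamma\to\liminf\gamma^*$. We may assume that $\gamma<C$ for a constant $C>2$. For $\omega_{1,2}=1\pm\Delta$, the function $E$ has no zero in $(-\infty,-C^2]$ and tends to $+\infty$ at $-\infty$. Thus $E(-C^2)>0$, which bounds $2\Delta\chi(-C^2)$.

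Since $\chi(-1)\le C^2\chi(-C^2)$, the measures of $2\Delta\chi$ have bounded mass. A further subsequence converges weakly to the measure $M$ of some $F\in\mathcal S$. Lemma 1 gives $M([a,\infty])\ge\lambda b/(2\pi)$ for all $a>0$ and $0<b<2\pi$, so $F_\infty\ge\lambda$. By (11), $\liminf\gamma^*=\gamma_0(F)\ge\Gamma(\lambda)$. We arrive at the next lemma.

**Lemma 2.** *Under (6), $\gamma^*\to\Gamma(\lambda)$. Moreover, the infimum in (10) is attained.*

**A Distinguished Root**

We use two classical facts about a holomorphic self-map $\Phi$ of the open upper half plane, other than the identity.

1. *Denjoy–Wolff and Julia–Wolff–Carathéodory* [12]. Either $\Phi$ has a unique fixed point $w$ in the half plane, or its iterates converge to a point $w\in\mathbb R\cup\{\infty\}$. In the second case, $\Phi$ has nontangential limit $w$ at $w$. If this boundary point is finite, then $\lim_{h\downarrow0}\operatorname{Im}\Phi(w+ih)/h\le1$.
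2. *Heins* [13]. The point $w$ depends continuously on $\Phi$ with respect to locally uniform convergence.

Fix $F\in\mathcal S$ with $F_\infty>0$. For $0\le\theta\le1$, equation (9) is the fixed point equation of the self-map

$$\Phi_\theta(w)=-1-\frac4{\theta F(w)+w-3}.$$

Let $w_\theta$ be the point supplied by the first fact. It is neither $\infty$ nor $-1$, since $\Phi_\theta(ih)\to-1$ as $h\to\infty$ and $F(-1)$ is finite. The Möbius map $\Phi_0$ fixes only the point $1$, so $w_0=1$. Put

$$U(w)=\int\frac{d\rho(\xi)}{|\xi-w|^2},\qquad V(w)=\frac4{|1+w|^2}-1.$$

In the upper half plane,

$$\frac{\operatorname{Im}\Phi_\theta(w)}{\operatorname{Im}w}=\frac{|1+\Phi_\theta(w)|^2}4\big(1+\theta U(w)\big).$$

It follows that, for $0<\theta\le1$,

$$\theta U(w_\theta)\le V(w_\theta),\qquad\theta F(w_\theta)=-\frac{(w_\theta-1)^2}{w_\theta+1}.\tag{12}$$

If $w_\theta$ is not real, the first relation is an equality. If $w_\theta$ is real, it follows by monotone convergence along $w_\theta+ih$. The integral defining $F(w_\theta)$ then converges absolutely, and dominated convergence gives the second relation.

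We next locate a root for $\theta=1$. Suppose that $U(w)<\infty$ and $F(w)=-(w-1)^2/(w+1)$. Direct calculation gives

$$F(w)+\bar wU(w)=F_\infty+\int\frac{\xi\,d\rho(\xi)}{|\xi-w|^2},\qquad F(w)+\bar wV(w)=3-2\operatorname{Re}w-\frac4{|1+w|^2}.$$

Therefore, whenever $\bar w\,(U(w)-V(w))\le0$,

$$2\operatorname{Re}w+\frac4{|1+w|^2}\le3-F_\infty.\tag{13}$$

By (12), this applies to $w=w_1$ unless $w_1$ is real and negative. In that case $F(w_1)>0$ forces $w_1<-1$. We then take $w$ to be the smallest zero of $F(w)+(w-1)^2/(w+1)$ in $(-\infty,-1)$. This function tends to $-\infty$ at $-\infty$, so its derivative $U-V$ is nonnegative at $w$. Thus (13) holds again, and we have the following lemma.

**Lemma 3.** *Let $F\in\mathcal S$ with $F_\infty>0$. There is a continuous path $w_\theta$, $0\le\theta\le1$, with $w_0=1$ which satisfies (12) for $\theta>0$. There is also a point $w\neq-1$ satisfying (13) which either lies in $[0,\infty)$ or solves (9) in $D$ with $\theta=1$.*

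**The Threshold**

Suppose that $\gamma_0(F)=0$ and $\ell=F_\infty>0$. We show that $\ell\le1/8$.

For $\theta=-1$, the left side of (9) is positive at $w=-1$ and has no zero in $(-1,0)$. Letting $w\uparrow0$ gives

$$\ell+\int\frac{d\rho(\xi)}\xi\le1.\tag{14}$$

The path $w_\theta$ cannot enter $D$, and (12) gives $V(w_\theta)\ge0$. So the path lies in $[0,1]$. Its endpoint $v=w_1$ is less than one, since otherwise (12) would give $\rho=0$ and then $\ell=0$. By continuity, every $u\in[v,1)$ lies on the path. Hence $U(u)<\infty$ and $F(u)<0$ for these $u$.

Now $\rho([u-h,u+h])\le h^2U(u)$, so the distribution function of $\rho$ has derivative zero throughout $[v,1)$. Thus $\rho([v,1))=0$; compare [11, Theorem 3.6]. Letting $u\uparrow1$ in $F(u)<0$ yields

$$n:=\int_{[0,v)}\frac{d\rho(\xi)}{1-\xi}\ \ge\ \ell+\int_{[1,\infty)}\frac{d\rho(\xi)}{\xi-v}\ \ge\ \ell.\tag{15}$$

Let $\xi_0\in(0,v)$ be the mean of the probability measure $d\rho/(n(1-\xi))$ on $[0,v)$. By (14) and Jensen's inequality,

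$$1-\ell\ge n\frac{1-\xi_0}{\xi_0}\ge\ell\frac{1-\xi_0}{\xi_0},$$

so $\xi_0\ge\ell$. Using (12), (15) and Jensen's inequality once more,

$$\frac{(1-v)^2}{1+v}=-F(v)\ge\int_{[0,v)}\Big(\frac1{v-\xi}-\frac1{1-\xi}\Big)d\rho(\xi)\ge\frac{(1-v)n}{v-\xi_0}\ge\frac{(1-v)\ell}{v-\ell}.$$

This rearranges to $2\ell\le v(1-v)$, and hence $\ell\le1/8$.

For the converse, let $\lambda\le1/8$ and take

$$F(w)=\lambda+\frac{7\lambda/8}{1/8-w}=\lambda\frac{w-1}{w-1/8}.$$

With $k=\theta\lambda$, equation (9) in $D$ reduces to

$$P_k(w):=(w-1)(w-\tfrac18)+k(w+1)=0.\tag{16}$$

The discriminant is $(k-\frac18)(k-\frac{49}8)$. The roots have sum $\frac98-k$ and product $\frac18+k$. For $|k|\le1/8$ they are therefore real and nonnegative, so $\gamma_0(F)=0$. Since the infimum in (10) is attained, we obtain the threshold.

**Lemma 4.** *$\Gamma(\lambda)=0$ if and only if $\lambda\le1/8$.*

**The Growth Rate below the Threshold**

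Let $\lambda<1/8$. Add to (7) a second mode with

$$\Omega_2=\frac1{\sqrt8},\qquad c_2=0,\qquad2\Omega_2|\beta_2|^2=\frac{7\mu}8.\tag{17}$$

By (8), this makes $\chi(1)=0$.

Choose worst case plants, and pass to a subsequence on which $(\omega_1-\omega_2)\mu\to k$. Then $|k|<1/8$. The real monic quartic $Q(w)=(w-\Omega^2)(w-\frac18)E(w)$ satisfies

$$-Q(w)/\Omega^2\to(w-1)P_k(w).$$

Three of its roots converge to the roots of this cubic. Comparing their product with $Q(0)$ shows that the fourth root is asymptotic to $\Omega^2$. It is real because nonreal roots occur in pairs.

If $k\ne0$, the three limiting roots are distinct and positive. All four roots are then eventually positive.

If $k=0$, one root tends to $1/8$ and two tend to $1$. Instability requires these two to be a conjugate pair $w,\bar w$. Since $\chi(1)=0$,

$$Q(1)=\tfrac78(1-\Omega^2)(1-\omega_1^2)(1-\omega_2^2).$$

Comparison with the factorization of $Q$ gives $|1-w|^2\le(4+o(1))\Delta^2$. Hence $r(w)\le|\sqrt w-1|\le(1+o(1))\Delta$. This proves $\limsup\gamma/\Delta\le1$ for the observer (7), (17).

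For the lower bound, take any sequence of admissible observers. Fix $\eta\in(0,1)$ and put $w=(1+i\eta\Delta)^2$, so that $r(w)=\eta\Delta$. We find a plant for which $E(w)=0$. Note that

$$|w\chi(w)|\ge\operatorname{Im}\big(w\chi(w)\big)=2\eta\Delta\sum_km_k\frac{\Omega_k^2(1+\Omega_k^2)}{|\Omega_k^2-w|^2}.$$

The sum tends to infinity, by Lemma 1 and $T\sigma^2\to0$. Thus $\chi(w)=\Delta Ke^{i\vartheta}$ with $K\to\infty$. Pass to a subsequence on which $\vartheta\to\vartheta_0$.

For real $a,d$, set $\omega_{1,2}=1+\Delta(a\pm d/K)$. Uniformly for bounded $(a,d)$,

$$\frac{E(w)}{4\Delta^2}\to(i\eta-a)^2+de^{i\vartheta_0}.$$

As $a$ ranges over $[-\eta,\eta]$, the argument of $(i\eta-a)^2$ covers a closed interval of length $\pi$. The limiting map $\mathbb R^2\to\mathbb C$ therefore has a zero $(a_0,d_0)$ with $|a_0|\le\eta$. Its partial derivatives there are nonzero real multiples of $i\eta-a_0$ and $(i\eta-a_0)^2$. These are independent over $\mathbb R$, so the zero has local degree $\pm1$ and persists under uniformly small perturbations.

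The resulting frequencies eventually satisfy (2), because $\eta<1$ and $K\to\infty$. Hence $\gamma\ge\eta\Delta$ eventually. Since $\eta<1$ was arbitrary, we obtain the following lemma.

**Lemma 5.** *Under (6) with $\lambda<1/8$, we have $\gamma^*/\Delta\to1$. The observer (7), (17) also satisfies $\gamma/\Delta\to1$.*

**The Growth Rate above the Threshold**

First let $\lambda\ge8$, and put $S=(\lambda-2+\sqrt{\lambda^2-8\lambda})/2\ge3$. Then $(1+S)^2=\lambda(S-1)$. If $F_\infty\ge\lambda$, the left side of (9) with $\theta=1$ is nonpositive at $w=-S$ and tends to $+\infty$ at $-\infty$. Hence $\gamma_0(F)^2\ge S$.

For the constant function $F=\lambda$, equation (9) is $(w-1)^2+k(w+1)=0$ with $|k|\le\lambda$. For $k\le0$ the roots are real and exceed $-1$. For $0<k<8$ they are conjugate, with

$$r(w)^2=\tfrac12\big(\sqrt{1+k}-1+k/2\big)<3.\tag{18}$$

For $k\ge8$ the larger value of $r(w)^2$ is $(k-2+\sqrt{k^2-8k})/2\le S$. Therefore $\Gamma(\lambda)^2=S$.

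Next let $5-3\sqrt2\le\lambda<8$. Define $y\in(1,\sqrt2]$ by

$$\lambda=\Big(\frac4{y^2}-1\Big)^2-\frac{(2-y)^2}y.\tag{19}$$

The right side decreases from $8$ to $5-3\sqrt2$ on $[1,\sqrt2]$, so $y$ is unique. Put

$$\alpha=\frac4{y^2}-1\ge1,\qquad g=\frac4{y^4}-\frac1y\ge1-\frac1{\sqrt2},\qquad\kappa=(y-1)\alpha^2.$$

We show that $\Gamma(\lambda)^2=g$.

Suppose that $F_\infty\ge\lambda$. Take the point $w$ of Lemma 3 and put $Y=4/|1+w|^2$. Since $|w|^2=4/Y-1-2\operatorname{Re}w$, inequality (13) gives

$$|w|-\operatorname{Re}w\ge W(Y):=\sqrt{\lambda+\frac{(2-Y)^2}Y}+\frac{\lambda-3+Y}2.$$

The function $W$ is convex on $(0,2]$, because $2Y^{-1/2}-Y^{1/2}$ is convex and nonnegative there. It is increasing on $[2,\infty)$. By (19), $W'(y)=0$ and $W(y)=2g$. Thus $|w|-\operatorname{Re}w\ge2g>0$. It follows that $w\in D$ and $\gamma_0(F)^2\ge g$.

To attain this bound, take $F(w)=\lambda-\kappa/w$. Equation (9) becomes

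$$Z_\theta(w):=w(w-1)^2+\theta(w+1)(\lambda w-\kappa)=0.$$

With $u=(3-\lambda-y)/2=\alpha-2g$, expansion using (19) gives

$$Z_1(w)=(w-y+1)(w^2-2uw+\alpha^2).$$

The quadratic factor has no real root. Indeed, $\alpha-u=2g>0$ and $\alpha+u=2\big(y^{-1}-(2y^{-2}-1)^2\big)>0$.

*Case $0<\theta\le1$.* Both $Z_0$ and $Z_1$ are negative on $(-\infty,0)$, so $Z_\theta$ has no negative root. Also $Z_\theta(0)<0\le Z_\theta(y-1)$, so it has a root $x\in(0,y-1]$. The other two roots have sum $2-\theta\lambda-x\ge2u$ and product

$$\frac{\theta\kappa}x=\frac{\kappa(1-x)^2}{(1+x)(\kappa-\lambda x)}\le\alpha^2.$$

The last inequality holds because $\kappa(1-x)^2-\alpha^2(1+x)(\kappa-\lambda x)$ is convex in $x$, is nonpositive at $0$, and vanishes at $y-1$. If these two roots are nonreal, they therefore satisfy $2r(w)^2\le\alpha-u=2g$.

*Case $-1\le\theta<0$.* We have $\lambda-\kappa=(2-y)(\alpha^2-(2-y)/y)>0$. The signs of $Z_\theta$ at $-1,0,1,+\infty$ thus alternate, so there are two positive roots and one root in $(-1,0)$. It suffices to prove $Z_\theta(-g)\le0$ when $g<1$. First,

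$$3g-\lambda=y+y^{-1}-1-4(1-y^{-2})^2\ge0.$$

Second, the function

$$y^4(\sqrt2g-\kappa)=\sqrt2(4-y^3)-(y-1)(4-y^2)^2$$

vanishes at $y=\sqrt2$. Its derivative $-3\sqrt2y^2+(4-y^2)(5y^2-4y-4)$ is at most $3-3\sqrt2<0$ on $[1,\sqrt2]$. Hence $\kappa\le\sqrt2g$. These two bounds give

$$\frac{Z_\theta(-g)}g\le-(1+g)^2+(1-g)(3g+\sqrt2)=(\sqrt2-1)(1-g)-4g^2<0,$$

where we used $g\ge1-1/\sqrt2$.

Since $Z_0$ has no root in $D$, this proves $\Gamma(\lambda)^2=g$. By (11), the value is attained in the limit by adding to (7) a mode with

$$\Omega_2\to0,\qquad c_2=0,\qquad2\Omega_2|\beta_2|^2=\frac\kappa{2\Delta}.\tag{20}$$

These calculations and Lemmas 2, 4 and 5 establish the main theorem.

**Theorem 2.** *Consider the uncertain plant (1), (2). Let $\gamma^*$ be the infimum of the worst case growth rate over output coupled observers of all finite orders with $R_o>0$ which satisfy (3). Along any sequence satisfying (6), $\gamma^*$ converges to the nondecreasing function $\Gamma(\lambda)$ defined in (10). Furthermore:*

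*(i) $\Gamma(\lambda)=0$ if and only if $\lambda\le1/8$. If $\lambda<1/8$, then*

$$\gamma^*=(1+o(1))\Delta,$$

*and the two mode observer (7), (17) has the same asymptotic growth rate.*

*(ii) If $5-3\sqrt2\le\lambda<8$ and $y\in(1,\sqrt2]$ solves (19), then*

$$\Gamma(\lambda)=\sqrt{4y^{-4}-y^{-1}}.$$

*This limit is attained by the two mode observer (7), (20).*

*(iii) If $\lambda\ge8$, then*

$$\Gamma(\lambda)=\sqrt{\tfrac12\big(\lambda-2+\sqrt{\lambda^2-8\lambda}\big)}.$$

*This limit is attained by the single mode observer (7).*

In the original time units, the threshold $\lambda=1/8$ corresponds to the averaging time

$$T=\frac{16\pi\Delta}{\omega_p^2\sigma^2}.$$

The theorem also applies to the high accuracy limit of [5]. Fix $\Delta$, keep $\sigma$ bounded, and let $T,\epsilon\to0$. Reducing $\Delta$ or enlarging $\epsilon$ cannot increase $\gamma^*$, so $\liminf\gamma^*\ge\Gamma(\lambda)$ for every $\lambda$. Hence the worst case growth rate tends to infinity for every sequence of admissible observers, whatever their orders.

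## V. Illustrative Example

Take $\omega_p=1$ and $\Delta=10^{-4}$. Consider the observer of [5] with gain $\mu$, which has frequency $\Omega=\sqrt{2\mu+1}$ and output variance $\sigma^2=1/\Omega$. With $T=2\pi/\Omega$, we have $\lambda\approx2\mu\Delta$. The table gives the leading order growth rates from Section IV. The gains $500$ and $50000$ are among those used in [5].

| $\mu$ | $T$ | $\lambda$ | Single mode observer | Optimum over all orders |
|---|---|---|---|---|
| 500 | 0.199 | 0.1 | 0.222 | 0.0001 |
| 10000 | 0.044 | 2 | 0.931 | 0.919 |
| 50000 | 0.020 | 10 | 2.497 | 2.497 |

In the first row, frequency errors of one part in $10^4$ can make the plant output grow about fourfold in each period. The mode (17) reduces the growth rate by a factor of about $2200$. It changes neither the nominal estimate nor the ground state output variance. In the last row, additional modes give no improvement at leading order.

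## VI. Conclusions

Arbitrarily small frequency errors destabilize the oscillatory plant of [5] under every nonzero, nominally non-disturbing coupling to a closed linear observer with positive definite Hamiltonian. For output coupled observers in the limit (6), the optimal growth rate has a sharp threshold at $\lambda=1/8$. Below it, two modes hold the growth rate asymptotically to the size of the tolerance. Above it, no number of modes makes the growth rate tend to zero.

These results concern growth rates, and do not assert accurate tracking of a detuned plant. A closed form for $\Gamma$ on $(1/8,\,5-3\sqrt2)$ remains open, as do the corresponding constants when the observer may also couple to $q_2$.
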